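# Havannah Races and Fastest Wins in Shannon's Switching Game are PSPACE-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** HEX and HAVANNAH are PSPACE-complete. However, when every move can merely link two groups, HEX collapses to Shannon's edge switching game, whose winner can be found in polynomial time.

We show that hardness survives this restriction as soon as speed matters. HAVANNAH is PSPACE-complete on positions whose empty cells form only one-cell and two-cell links between two groups of each color. This holds even if each player can already force a ring when the opponent's wins are ignored, and Black's ring needs just 50 more stones. We also prove that deciding whether Short wins Shannon's edge switching game within $k$ moves, with $k$ part of the input, is PSPACE-complete on outerplanar series-parallel multigraphs, and on positions of BRIDG-IT.

The first proof reduces from GENERALIZED GEOGRAPHY and uses Black's ring as a clock. The second encodes a quantified formula in the parities of a sum of small games.

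## 1 Introduction

In a connection game, the players compete to join prescribed parts of a board [4]. The goal is a path between two sides in HEX, TWIXT and BRIDG-IT, and a path between two vertices in Shannon's switching games. In HAVANNAH it may also be a ring. A HEX player whose connection cannot be broken has won. In HAVANNAH both players may own such a structure, called a *frame*, and the game then becomes a race [10].

The complexity of these games is usually traced to how much a single move can connect. Shannon's game on edges, where a move joins two groups, is solvable in polynomial time [12, 5]. His game on vertices is PSPACE-complete [9], and so is HEX [17], where a move can join three groups. Demer and Selinger identify HEX and BRIDG-IT positions with the planar Shannon games of degree three and two, respectively [7].

Bonnet, Jamain and Saffidine proved that HAVANNAH and TWIXT are PSPACE-complete [1], and later simplified the HAVANNAH proof [2]. Their TWIXT reduction starts from HEX, and their HAVANNAH gadgets are laid out on an open board. They give the edge switching game as an example of a game that needs no tree search.

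We ask how far down the hardness extends, and find that it reaches the edge switching game itself.

- HAVANNAH is PSPACE-complete on *switching positions*, whose empty cells form only links between two groups of each color (Theorem 1). Under the rules of HEX, such positions are solvable in polynomial time. Hardness persists when both players have a frame and Black's frame has constant size.
- Deciding whether Short wins the edge switching game within a given number of moves is PSPACE-complete, even on outerplanar series-parallel multigraphs where she wins by a pairing strategy (Theorem 2). The same question is PSPACE-complete for BRIDG-IT and for switching positions of HEX (Corollary 1).

As in [1], the input is an arbitrary position.

To our knowledge, the complexity of the fastest win in the edge game was not known. Short wins have been studied for the vertex game and for HEX, with the number of moves as a parameter [2, 3]. Fast Maker–Breaker strategies have been studied on complete graphs [11]. Duchêne et al. prove hardness for other Maker–Breaker games on edges, and show that the game of claiming any cycle is polynomial [8].

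We borrow several ideas. Simulating geography by forcing moves follows [1] and [16], and our board pattern is a stretched form of the embedding of BRIDG-IT in HEX described in [7]. Obtaining hardness from a sum of small games goes back to Morris [14] and was applied to GO by Wolfe [20]. A recent relative is the hardness of the scoring game INCIDENCE on forests, due to Hilaire, Montfort and Oijid, and its extension to trees (see [6]).

## 2 Havannah

The board of radius $R$ consists of the cells $(x,y)\in\mathbb Z^2$ with $|x|,|y|,|x+y|\le R$. The neighbors of $(x,y)$ are $(x\pm1,y)$, $(x,y\pm1)$, $(x+1,y-1)$ and $(x-1,y+1)$. White (she) and Black (he) alternately put a stone on an empty cell. The first to complete one of the following wins:

- a *ring*: a cycle of their stones enclosing at least one cell, occupied or not;
- a *bridge*: a group containing two corners;
- a *fork*: a group touching three sides, where corners belong to no side.

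Each cell is played at most once, so the game is in PSPACE.

A *gap* is an empty cell whose six neighbors are occupied and form two white arcs and two black arcs. A *diamond* is a pair of adjacent empty cells whose eight neighbors are occupied and form two white arcs and two black arcs, with the two common neighbors in different arcs of the same color. The diamond belongs to the player of that color. In a *switching position*, every empty cell is a gap or lies in a diamond.

Under the rules of HEX, a switching position is an edge switching game on the white groups. A gap is an edge, a white diamond is two parallel edges, and a black diamond is two edges in series. The winner is therefore computable in polynomial time [12, 5].

A diamond is *filled* once it contains a stone of its owner. An *intrusion* is a move in an empty diamond of the opponent, who *answers* it by taking the other cell. We use the word *frame* for a set of diamonds of one color whose filling completes a ring. A frame cannot be destroyed if its owner answers all intrusions.

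### 2.1 From graphs to boards

The next lemma lets us work on a graph for the rest of the reduction.

**Lemma 1.** *Let $G$ be a simple planar graph whose edges are marked as gaps or diamonds, such that the diamonds form a connected spanning subgraph. One can construct in polynomial time a switching position with one gap for each gap of $G$, one white diamond for each diamond of $G$, 50 black diamonds, and no other empty cell. Whatever stones are added to it, the following hold.*

*(a) There is no bridge and no fork.*

*(b) White has a ring if and only if she has a stone in every edge of some cycle of $G$.*

*(c) Provided no white diamond contains two black stones, Black has a ring if and only if all 50 black diamonds are filled.*

*Proof.* We first color the whole plane. For $a,b\in\mathbb Z$, the set $\{6a-1,\dots,6a+2\}\times\{2b\}$ is a *white dot* and the set $\{6a+2,\dots,6a+5\}\times\{2b+1\}$ is a *black dot*. Dots are covered with stones of their color. The other cells come in pairs, called *slots*, which are *vertical* (`v`) in odd rows and *horizontal* (`h`) in even rows.

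```
y=2    W W W W h h W W W W h h
y=1   B v v B B B B v v B B B
y=0  W W W W h h W W W W h h
```

No two slots are adjacent. The white dots are the vertices of a square grid whose edges are the slots, and the black dots are the vertices of the dual grid. An empty vertical slot is a white diamond, and an empty horizontal slot is a black diamond. A vertical slot with one black stone and one empty cell is a gap.

A player *holds* a slot if their stones in it join their two adjacent dots. We claim that White has a ring exactly when she holds all slots of a cycle of the white grid. Such a cycle gives a ring around a black dot. Conversely, every cell lies in or next to a black dot, so a white ring encloses a finite nonempty set $Z$ of black dots. White holds every slot between $Z$ and its complement, since otherwise the non-white cells of that slot would lead out of the ring. These slots form a finite cut of the black grid, so they contain a cycle of the white grid. The same holds with the colors exchanged.

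By default, every slot receives the color of its row. We make three modifications, in separate bands of rows.

*The graph.* A planar graph has a visibility drawing, computable in polynomial time on a grid of polynomial size [19]. Its vertices are disjoint horizontal segments, and its edges are non-overlapping vertical segments that meet only their two end vertices. Draw $G$ in this way in a rectangle $Q$ of the white grid. On each edge, turn one slot into a gap or a white diamond, as required. Make all other slots of the drawing white. Attach each remaining dot of $Q$ in turn, by a white slot, to a dot already used. Make all other slots between dots of $Q$ black.

*The clock.* Join 25 vertically consecutive white dots by white slots, and empty the 50 horizontal slots on both sides of this column.

*The center.* Make $(3,0)$ and $(4,0)$ black. Make $(0,1)$, $(1,1)$, $(6,-1)$ and $(7,-1)$ white.

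The slots that White can ever hold form a copy of $G$ with each vertex expanded into a tree, together with some separate trees. This gives (b).

A cycle of the black grid surrounds a finite nonempty set of white dots. Every white dot outside the clock column is joined to infinity by white slots and white diamonds. Under the hypothesis of (c), a cycle held by Black must therefore surround exactly that column. This gives (c).

Now choose $R$ so that the graph and the clock lie between rows $6$ and $R-6$, away from the sides, and restrict the coloring to the board. Reverse the colors of the corners $(0,R)$ and $(0,-R)$. This creates no ring, since each of these cells has only two neighbors of its new color, and those are adjacent.

It remains to check (a). Groups meeting the graph or the clock can touch only the two sides $x=-R$ and $x+y=R$, and no corner. The two halves of row $0$ are joined to rows $2$ and $-2$ respectively, so each lies in a group with one corner and two sides. The black group through $(3,0)$ touches two sides and no corner. The groups in rows $\pm R$ and $\pm(R-1)$ have one corner and at most two sides. Every other group lies within a single row and contains no corner. ∎

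We call the black diamonds the *clock*, and write $\beta$ for the number of them that are unfilled. Black *ticks* when he fills one. The *length* of a path or cycle of $G$ is its number of diamonds. White *completes* a cycle when she has a stone in each of its edges.

In the strategies we give for White, she answers every intrusion at once. These exchanges only fill her diamonds and do not change $\beta$, so we omit them.

**Lemma 2.** *Let White be on move, and let $C$ be a cycle of $G$. She wins if all gaps of $C$ are white and its length is at most $\beta$. She also wins if one gap of $C$ is empty, the others are white, and its length is at most $\beta-1$.*

*Proof.* She takes the empty gap, if any, and then fills the diamonds of $C$. This takes at most $\beta$ moves. Black needs $\beta$ ticks and moves second. ∎

A White move *forces* an empty gap $e$ if, after the move, $e$ is the only non-white gap of a cycle of length at most 48. When $\beta=50$, Lemma 2 shows that Black must reply at $e$ or lose.

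### 2.2 Generalized Geography

In GENERALIZED GEOGRAPHY, two players alternately push a token along an arc of a directed graph to an unvisited vertex, starting from $v_0$. A player who cannot move loses. Deciding the winner is PSPACE-complete on planar bipartite graphs in which in-degree plus out-degree is at most 3 [13].

We use the following reformulation. A *token game* is a plane directed graph, possibly with loops and multiple arcs, in which every vertex is reachable from a source with one outgoing arc. Every other vertex is of one of two kinds.

- A *choice* has one incoming and two outgoing arcs. It belongs to a player, who selects the arc that the token takes.
- A *merge* has two incoming arcs and one outgoing arc. It belongs to a player, who wins if the token arrives there for the second time.

The first vertex visited twice is always a merge, so every play has a winner.

To convert a geography instance, let White be the first player and give each vertex to the player who moves from it. We may allow moves to visited vertices if they lose at once. Then proceed as follows.

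1. Delete the arcs entering $v_0$ and the vertices unreachable from it. Add a source with an arc to $v_0$.
2. If $v_0$ has three outgoing arcs, split it into two White choices.
3. Split each vertex without outgoing arcs into one copy per incoming arc. Add a loop to each copy, and give the resulting merge to the player who moves into it.
4. Suppress the vertices with one incoming and one outgoing arc.

These steps preserve planarity and the winner. Hence deciding the winner of a token game is PSPACE-hard.

### 2.3 Edge gadgets

Gadgets are built from *lines*. A line of length $\ell$ is a path made of one gap and $\ell$ diamonds, with at least three diamonds on each side of the gap. The name of a line also denotes its gap.

Some lines on the outer cycle of a gadget are *ports*. To *glue* two ports, we identify their gaps, including the two endpoints. Each gadget keeps its own diamonds.

*The wire gadget.* Take a triangle of lines $i,p,d$ of lengths $6,6,36$. Join the ends of $d$ by a path of two lines $o,d'$ of lengths $6,30$, so that the outer cycle is $i,p,o,d'$. The ports are the input $i$, the output $o$, and the side port $p$.

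The wire has three cycles. Its *first cycle* $ipd$ and its *second cycle* $ipod'$ have length 48, and the cycle $dod'$ has length 72. If White owns $i$ and the other gaps are empty, she can play $p$, forcing $d$, and then $o$, forcing $d'$.

### 2.4 Vertex gadgets

*The junction gadget.* This is a triangle of three ports, each of length 16. It represents both merges and White choices. If White owns one port and the others are empty, she can play either of them and force the third.

*The trap gadget.* This is a cycle of two ports, each of length 25. It detects a second arrival at a White merge.

*The wheel gadget.* This represents a Black choice. Its *core* consists of a pentagon $r_0r_1r_2r_3r_4$ of lines of length 6, and a hub $h$ joined to $r_0,r_1,r_2,r_3$ by lines of length 8. Three *ears* are attached outside the pentagon. Each ear is a path of two lines, a port and a *stopper*.

| Ear | Length of each line | Base |
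|---|---|---|
| input | 21 | $r_4r_0$ |
| first output | 18 | $r_0r_1,\ r_1r_2$ |
| second output | 18 | $r_2r_3,\ r_3r_4$ |

Each ear joins the two ends of its base and forms with it an *ear cycle* of length 48. Any other path in the core between those two ends is longer than the base by at least 4. A cycle using two ears has length at least 72. So every cycle of the wheel is an ear cycle, lies in the core, or has length at least 52. Cycles in the core have length at most 40.

**Lemma 3.** *Suppose that $\beta=50$, White is on move, and she owns the input port of a wheel whose other gaps are empty. Then she can ensure that either she wins, or she obtains an output port and is on move again, with all Black's replies made on gaps of this wheel.*

*Proof.* White plays $r_4r_0$, forcing the input stopper, and then $hr_1$.

Suppose Black does not reply on a gap of the core. Then $\beta\ge49$. Core cycles have length at most 40, so Black must still respond to forcing moves in the core. White plays $r_0r_1$ and $r_1r_2$, forcing $hr_0$ and $hr_2$. She then plays $hr_3$, which forces both $r_2r_3$ and $r_3r_4$. She wins by Lemma 2.

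Suppose instead that Black takes a gap $f$ of the core. White continues as follows, with the forced replies in parentheses.

- If $\{f,f'\}=\{r_0r_1,hr_0\}$, she plays $r_1r_2\ (hr_2)$, $r_2r_3\ (hr_3)$, $r_3r_4\ (f')$.
- If $\{f,f'\}=\{r_1r_2,hr_2\}$, she plays $r_0r_1\ (hr_0)$, $r_3r_4\ (hr_3)$, $r_2r_3\ (f')$.
- Otherwise she plays $r_0r_1\ (hr_0)$, $r_1r_2\ (hr_2)$.

In each case she owns the gaps of the base of an output ear. She plays its port, forcing its stopper. ∎

Black's defense of the core is Lehman's exchange strategy [12].

**Lemma 4.** *In each of the following situations, Black can prevent White from owning all gaps of a core cycle. He does so by answering each of her moves on a core gap with at most one move on a core gap.*

*(a) White owns one gap of the core and the others are empty.*

*(b) All gaps of the core are empty. In this case Black neither plays $r_4r_0$ nor answers it. He can moreover select the base of either output ear and prevent White from owning both of its gaps.*

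*Proof.* Regard the lines of the core as edges. Contract White's edges and delete Black's. Suppose the resulting graph is the union of two edge-disjoint forests $F_1,F_2$, and White takes $e\in F_1$. If $F_2+e$ contains a cycle, Black takes another edge of that cycle. The new graph is again a union of two forests. It thus never has a loop, and White never closes a cycle.

By Nash-Williams' theorem [15], a multigraph is a union of two forests if and only if every set of $j\ge1$ vertices spans at most $2j-2$ edges.

In the core, any $j\ge2$ vertices span at most $2j-3$ edges. So the condition holds after one contraction, which proves (a).

For (b), contract $r_4r_0$ in advance. The result has five vertices and eight edges, and any $j\in\{2,3,4\}$ of its vertices span at most $2j-3$ edges. After White's first move in it, only the full vertex set violates the condition, and deleting any one edge repairs this. Black takes a free edge of the selected base. ∎

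### 2.5 Assembling the gadgets

Given a token game, we build $G$ as follows.

1. Replace each arc by a chain of 41 wires, gluing each output to the next input.
2. Replace each merge and each White choice by a junction, and each Black choice by a wheel. Glue their ports to the ends of the chains.
3. For each White merge, glue a trap to the side ports of the middle wires of its two incoming arcs.
4. In parallel with every gap, add a path of 51 diamonds.

Gadgets may be mirrored, and the two arcs entering a merge are consecutive around it. Each trap can thus be drawn alongside its two arcs, and $G$ is planar. Step 4 makes the diamonds a connected spanning subgraph, and gives White a frame.

We apply Lemma 1 and put a white stone on the input of the first wire leaving the source. White is on move.

The *main cycles* are the first and second cycles of the wires, the junctions, the traps, and the ear cycles. A cycle is *long* if its length is at least 51.

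**Lemma 5.** *Every cycle of $G$ is a main cycle, a core cycle, or long.*

*Proof.* Let $C$ have length at most 50. It uses no path from step 4. Let $\Gamma$ be the graph on the gadgets in which glued gadgets are adjacent. Every cycle of $\Gamma$, and every path between two wheels, contains at least 20 wires.

The gadgets in which $C$ has a diamond form a connected set in $\Gamma$. Each contributes at least three diamonds, so there are at most 16 of them. They therefore induce a tree containing at most one wheel.

If this tree has more than one vertex, it has a leaf $X$ that is not a wheel. The cycle $C$ enters and leaves $X$ through the two ends of one glued gap. The part of $C$ in between forms a cycle of $X$ with that gap, so it has length at least 48. The neighbor of $X$ adds at least 3, a contradiction.

So $C$ lies in one gadget, and we have listed the cycles of each gadget above. ∎

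**Lemma 6.** *If White wins the token game, she wins the HAVANNAH position.*

*Proof.* White follows the token, using the forcing moves of the wires and junctions and the strategy of Lemma 3. At her choices she follows her winning strategy. At a wheel she treats the output she obtains as Black's choice. Unless Black loses earlier, $\beta$ remains 50 and he plays only in gadgets that the token has reached. In particular, the gaps she needs in each new gadget are empty.

Eventually the token starts along the second incoming arc of a visited White merge. On this arc Black owns only the output of the last wire. White proceeds to the middle wire and plays $p$, forcing $d$. She now owns both gaps of a trap of length 50 and is on move, so she wins by Lemma 2. ∎

We turn to Black. Each core is initially *untouched*. It becomes *guarded* in one of two ways.

- If White takes a gap of an untouched core, Black ticks and applies Lemma 4(a) from then on.
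- Black may *open* a wheel whose core gaps and input stopper are empty. He selects one output ear and rejects the other. He applies Lemma 4(b) to the base of the rejected ear, and he pairs $r_4r_0$ with the input stopper.

Black's *standing replies* are to answer intrusions, to defend guarded cores, and to take the partner of a paired gap. When Lemma 4 calls for no move, he ticks.

A main cycle is *dead* if it has a black gap, or if it is the input or rejected ear cycle of an opened wheel. The standing replies ensure that White never completes a dead cycle or a core cycle. All other cycles are *live*.

The *need* of a long cycle is its number of unfilled diamonds. The need of a main cycle is the sum of

- its number of unfilled diamonds,
- its number of non-white gaps outside cores, and
- 1 if it passes through an untouched core.

The *slack* of a cycle is its need minus $\beta$. Before the initial white stone is placed, traps and second cycles of wires have slack 2, the other main cycles have slack 1, and long cycles have slack at least 1.

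A completed cycle has need 0, and a White move lowers each need by at most 1. A White move that triggers a standing reply lowers the need of no live cycle. Consequently:

> (∗) A White move followed by a tick or a standing reply lowers the slack of no live cycle.

Call a position *calm* if White is on move and every live cycle has slack at least 1.

**Lemma 7.** *Black wins from a calm position.*

*Proof.* He makes his standing replies and otherwise ticks. By (∗), the position is calm at each White turn. After each of her moves, every live cycle has need at least $\beta\ge1$, so she has completed no cycle. Black answers all intrusions, so the game goes on until the clock is filled. ∎

**Lemma 8.** *If Black wins the token game, he wins the HAVANNAH position.*

*Proof.* Black moves an imaginary token through the gadgets, following his winning strategy. Until the position is calm, he maintains the following at each White turn.

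1. One live main cycle, the *current cycle*, has slack at least 0. It has exactly two non-white gaps outside cores, and both are empty. If it is an ear cycle, its core is guarded.
2. Every other live cycle has slack at least 1.
3. Every occupied gap belongs to a gadget that the token has reached.

At the start, the current cycle is the first cycle of the first wire. Under these conditions White cannot complete a cycle with her next move.

Black makes a standing reply whenever one applies, and he ticks after any other move in a diamond. By (∗), conditions 1–3 persist.

Suppose White takes a gap that triggers no standing reply and is not one of the two gaps in condition 1. The need of the current cycle is then unchanged. Black ticks, and the position is calm.

Otherwise White takes one of these two gaps, and Black takes the other, which kills the current cycle. Call this a *step*, and count the initial stone as a step too. By (∗), a live cycle has lost slack only through steps on its gaps and through the opening of its wheel, and at most one unit each time. We go through the possible steps.

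*The current cycle is the first cycle of a wire.* If White takes $d$, Black takes $p$ and the position is calm.

Suppose she takes $p$. If a trap is glued there, its other gap is not white. Otherwise the token would be heading for a second visit to a White merge, contrary to Black's strategy. So the trap keeps slack at least 1.

If $o$ is empty, the second cycle of the wire has slack at least $2-2=0$ and becomes current. If $o$ is occupied, it is a port of a merge visited earlier. Black took it during that visit, as the junction case below shows. The second cycle is then dead and the position is calm.

*The current cycle is the second cycle of a wire.* If White takes $d'$, the position is calm. If she takes $o$, the token moves to the next gadget, which has not been visited before.

- In a wire, the first cycle becomes current, and the second has slack at least 1.
- In a junction, the triangle becomes current.
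- In a wheel, Black opens it and selects the output given by his strategy. The selected ear cycle becomes current, and the other two are dead.

*The current cycle is a junction.* If White takes the port of an outgoing arc, the token moves to the first wire of that arc, as above. The only other possibility is that she takes the second incoming port of a merge. Apart from the junction, the only main cycle through this gap is the second cycle of a wire that the token has not reached. Its slack is at least $2-1=1$, so the position is calm.

*The current cycle is an output ear cycle.* If White takes the port, the token moves to the next wire. If she takes the stopper, the position is calm.

So either conditions 1–3 hold until Black fills the clock, or a calm position arises and Lemma 7 applies. ∎

The construction takes polynomial time, so Lemmas 1, 6 and 8 give the result.

**Theorem 1.** *Deciding whether White, on move, wins a HAVANNAH position is PSPACE-complete. This holds even for switching positions in which*

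1. *no bridge or fork can ever be formed;*
2. *both players have a frame;*
3. *Black's frame consists of 50 diamonds, and filling it is his only way to win as long as White answers intrusions.*

## 3 Shannon's switching game

The edge switching game is played on a multigraph with terminals $s$ and $t$. Short (she) and Cut (he) alternately claim edges, with Short starting. Short wins when she owns an $s$–$t$ path. We ask whether she can win within $k$ of her own moves. A depth-first search answers this in polynomial space.

We first treat a weighted version. A *network* has *contested* edges, of length 0, and *roads*, of positive integer length. The players alternately claim contested edges until none is left, with Short starting. The *score* is the distance from $s$ to $t$ along roads and Short's edges. Short minimizes the score and Cut maximizes it.

A *switch of weight $w$* is a contested edge in parallel with a road of length $w$. Switches in series behave as in the following folklore lemma.

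**Lemma 9.** *Two players alternately pick numbers from $w_1\ge\dots\ge w_q\ge0$. By playing greedily, the first player gets at least $w_1+w_3+\cdots$, and the second gets at least $w_2+w_4+\cdots$. If the first player opens with $w_j$ and the second then plays greedily, the first gets at most*
$$(w_1+w_3+\cdots)-\sum_{i<j,\ i\text{ odd}}(w_i-w_{i+1}).$$

*Proof.* A greedy pick at the $i$-th turn is at least $w_i$. For the last claim, apply this to the list without $w_j$. The opener gets at most $w_j$, plus the even-indexed terms before it, plus the odd-indexed terms after it. ∎

We reduce from the PSPACE-complete problem of evaluating $\exists x_1\forall x_2\cdots\exists x_{n-1}\forall x_n\,\varphi$, where $n$ is even and $\varphi$ has $m\ge1$ clauses of three distinct literals each [18].

List the seven nonempty subsets of each clause as $S_1,\dots,S_{7m}$. Under an assignment, call $j$ *odd-valued* if $S_j$ contains an odd number of true literals. We use the standard fact that a satisfied clause has exactly four such subsets, and an unsatisfied clause has none. Put
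$$c=1+\sum_{j=1}^{7m}(4j-1),\qquad D=4nc,\qquad T_i=(2n-2i+2)D,\qquad U_i=(2n-2i+1)D.$$

*The literal gadget.* For a literal $\ell$ of $x_i$, let $N_\ell$ be the series composition of

- two switches, of weights $4j$ and $4j-2$, for each $j$ with $\ell\in S_j$, and
- a road of length $c_\ell=c-\sum_{j:\,\ell\in S_j}(4j-1)$.

The distance across $N_\ell$ is always less than $2c$. Put a contested edge $a_\ell$ in series with $N_\ell$, and put the result in parallel with a road of length $T_i$.

*The order gadget.* For each $i$, this is a switch of weight $U_i$, whose contested edge we call $z_i$.

The network is the series composition of these $3n$ gadgets. Let
$$K=\sum_i T_i+\sum_{i\text{ even}}U_i,\qquad L=K+nc-4m.$$
Note that $K\le L<K+D$.

**Lemma 10.** *Short can ensure a score of at most $L$ if and only if the formula is true.*

*Proof.* Give *value* $T_i$ to the two edges $a_\ell$ of $x_i$, value $U_i$ to $z_i$, and value 0 to the other contested edges. The score is $B+E$. Here $B$ is the total value claimed by Cut, and $E$ is the sum of the distances across those $N_\ell$ for which Short owns $a_\ell$. We have $0\le E<D$.

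The intended play has $n$ rounds. The *chooser* of round $i$ is Short if $i$ is odd, and Cut otherwise. A round is *regular* if it follows one of two patterns.

1. The chooser takes a literal edge of $x_i$, the opponent takes the other, and the chooser takes $z_i$.
2. The chooser takes $z_i$, the opponent takes a literal edge of $x_i$, and the chooser takes the other.

A literal is true if Short owns its edge. At any stage of regular play, greedy play by both sides from then on would end with $B=K$.

The player who wins the formula game plays regularly. As chooser, this player uses the first pattern and sets $x_i$ according to a winning strategy. In the other rounds any truth value is acceptable, so it does not matter which pattern the adversary uses.

Suppose the adversary is the first to play irregularly. At the start of round $i$, the remaining values begin with $T_i,T_i,U_i$, and all others are at most $U_i-D$. An irregular move then picks some $w_j$ with $j\ge4$, and $w_3-w_4\ge D$. At the adversary's other turns, the regular move is the unique largest value, and $w_1-w_2\ge D$.

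By Lemma 9, greedy play now punishes the adversary by at least $D$. If Cut deviated, then $B\le K-D$ and the score is less than $K\le L$. If Short deviated, the score is at least $K+D>L$.

Suppose instead that all rounds are regular. Then $3n$ moves have been made and Short is on move. The only edges that still matter are the switches in $N_\ell$ for true $\ell$. The score is $K+\sum_{\ell\text{ true}}c_\ell$ plus the total weight of those switches that Cut claims.

Let $\nu(\theta)$ count these switches with weight at least $\theta$. By Lemma 9, optimal play gives Cut the even-ranked weights, whose sum is $\sum_{\theta\ge1}\lfloor\nu(\theta)/2\rfloor$.

A pair of switches of weights $4j$ and $4j-2$ contributes an odd amount to $\nu(\theta)$ exactly when $\theta\in\{4j-1,4j\}$. So each odd-valued $j$ makes two of the numbers $\nu(\theta)$ odd, and all the others are even. Moreover,
$$\sum_{\theta\ge1}\nu(\theta)=2\sum_{\ell\text{ true}}(c-c_\ell).$$
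If $m'$ clauses are satisfied, there are $4m'$ odd-valued indices, and the optimal score is
$$K+\sum_{\ell\text{ true}}c_\ell+\sum_{\ell\text{ true}}(c-c_\ell)-4m'=K+nc-4m'.$$
This is at most $L$ exactly when $m'=m$. ∎

**Theorem 2.** *Given a multigraph with two terminals and an integer $k$, deciding whether Short can win the edge switching game within $k$ moves is PSPACE-complete. This holds even for outerplanar two-terminal series-parallel multigraphs on which Short wins as second player by a pairing strategy.*

*Proof.* Let $M-1$ be the number of contested edges in the network, and let $k=M(L+1)-1$. Replace each road of length $w$ by a path of $Mw$ *bundles*, each consisting of $k+1$ parallel edges. All numbers are polynomial in $n+m$, so this takes polynomial time.

The multigraph is series-parallel by construction. Up to parallel edges, each block is a cycle with non-crossing chords, so it is also outerplanar. The roads of lengths $T_i$ and $U_i$ form an $s$–$t$ path. Short wins as second player by pairing two edges in each of its bundles.

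The player who wins the network game with threshold $L$ plays it on a private copy. A move of the adversary on a contested edge that is free in the copy is recorded there. Any other move is recorded as a claim of an arbitrary free edge. Thus every move prescribed by the copy is legal, and the adversary's real contested edges are among those recorded.

If the formula is true, then after at most $M-1$ moves Short owns the contested edges of a path whose roads have total length at most $L$. She then takes one edge in each of its at most $ML$ bundles. Cut cannot exhaust a bundle within $k$ moves, so she wins within $M-1+ML=k$ moves.

If the formula is false, every path that Short can ever obtain has roads of total length at least $L+1$. Such a path has at least $M(L+1)>k$ edges. ∎

BRIDG-IT is the edge switching game on a rectangular grid whose bottom and top rows are the terminals. In a position, some edges are already claimed.

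**Corollary 1.** *Deciding whether the player on move can win within a given number of moves is PSPACE-complete for positions of BRIDG-IT, and for switching positions of HEX.*

*Proof.* A two-terminal series-parallel multigraph has a visibility drawing of polynomial size with $s$ as its bottom row and $t$ as its top row. Indeed, after stretching, we stack drawings for a series composition and put them side by side for a parallel composition.

Color the slots of this rectangle as in the proof of Lemma 1, with one gap for each edge. Read on the white grid, this is a position of BRIDG-IT. Read on the cells, it is a switching position of HEX in which White owns the bottom and top sides. In both, the available moves are the edges of the multigraph, and White connects exactly when she owns an $s$–$t$ path. ∎

## 4 Conclusion

The PSPACE-hardness of HAVANNAH extends to switching positions, where HEX is polynomial, and a race against a frame of constant size is enough to produce it. In the edge switching game itself, the winner is easy to find but the fastest win is PSPACE-complete.

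There is little room for further restriction in these directions. A cell that touches only one group of each color cannot join two groups at all. Theorem 2 holds at treewidth two, and it fails at treewidth one unless P = PSPACE. There the relevant part of the graph is a path of bundles, and a winning Short needs exactly one move per bundle.

Several questions remain. We have not optimized the constant 50, and we do not know the smallest clock for which Theorem 1 holds. Our proof of Theorem 2 relies on parallel edges and separates only nearby values of $k$. It leaves open the case of simple graphs, and how well the length of the fastest win can be approximated. Finally, neither reduction determines the complexity of finding the winner in TWIXT when every available move can join at most two groups.
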